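\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\CROWD}{\textsc{Crowd}}
\newcommand{\QUORUM}{\textsc{Quorum}}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries A Quorum Is Enough:\\[2pt]
Exactly Optimal Self-Weighting of Dependent Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
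\maketitle

\begin{abstract}
A federated server that wants to discount biased clients must learn the weights from the
reports it is about to average. We determine what this costs when the clients' errors are
arbitrary vectors, neither independent nor centred. Let $\Lambda$ bound the top eigenvalue
of their normalised Gram matrix, and compare with the oracle that knows every error energy
and uses inverse-energy weights capped at $1/N$. The best factor by which any procedure can
be guaranteed to match the oracle's error is exactly $N/(N-2\Lambda)$, and no finite factor
is possible when $N\le2\Lambda$. A capped form of the classical truth-discovery iteration,
\QUORUM, attains this factor from every starting point. The previous guarantee required
$\Lambda<2$ and had an additive floor; ours allows $\Lambda$ proportional to the number of
clients and has no floor. As consequences we obtain the optimal excess-risk constant for
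federated training with non-linear distortions, the limiting ratio $1/(1-\kappa^2)$ against
the best weights at incoherence $\kappa<1$, and the worst-case risk, which is $\Lambda$ times
the harmonic value. Up to constants, corrupted clients only enlarge the quorum $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In each round of federated training the server receives $n$ gradients and turns them into
one. \citet{kuruzov} propose to regard the clients as distorted views of a single objective
$f_0$. Client $i$ then reports $X_i=\theta+\beta_i$, where $\theta$ is the gradient of $f_0$
and $\beta_i$ is the client's \emph{tilt}, and a weighted average errs by
\[
b(w):=\sum_{i=1}^nw_i\beta_i .
\]
An oracle that knew the energies $q_i=\norm{\beta_i}^2$ would take $w_i\propto1/q_i$. Their
algorithm \CROWD{} estimates these energies from the disagreement between the reports.

Its analysis needs nearly orthogonal tilts. The normalised Gram matrix must be within
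operator distance $\kappa<1$ of the identity, and the bounds contain an additive term of
order $\kappa$ times the average energy. Yet in their experiments $\kappa$ often exceeds one
and weighting often still helps. They leave open which condition is really needed.
\emph{How much dependence can a crowd contain and still weight itself like the oracle, and
how much does it lose by having to do so?}

Two numbers give the answer. The \emph{coherence} $\Lambda$ is the top eigenvalue of the
normalised Gram matrix, so $\Lambda\le1+\kappa$. It measures how many clients can err in the
same direction. The \emph{quorum} $N$ is the least number of clients a weight vector must
consult: no weight may exceed $1/N$. Write $b^N$ for the error of the oracle with this cap.
We construct $y$ from the reports alone so that, on every instance with $N>2\Lambda$,
\begin{equation}
\label{eq:main}
\norm{y-\theta}\ \le\ \frac{N}{N-2\Lambda}\,\norm{b^N},
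\end{equation}
and we show that neither the factor nor the condition can be improved.

\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*),itemsep=1pt,topsep=2pt]
\item \emph{The exact price of self-weighting} (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). Every fixed point of capped inverse-square reweighting
satisfies~\eqref{eq:main}, and a damped iteration approaches that accuracy geometrically
from any start. No procedure has a smaller factor, whether or not it forms a weighted
average.
\item \emph{An optimal end-to-end bound} (Theorem~\ref{thm:train}). The guarantee carries
over to training with arbitrary client distortions and a smooth, possibly non-convex truth.
Under the Polyak--\L{}ojasiewicz condition its constant is optimal among all federated
algorithms.
\item \emph{The role of $\kappa<1$} (Theorem~\ref{thm:best}). This is the threshold for a
different task, competing with the best weights in hindsight. For large crowds the optimal
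ratio in that task is $1/(1-\kappa^2)$.
\item \emph{The harmonic law under dependence and corruption} (Theorems~\ref{thm:risk}
and~\ref{thm:byz}). Dependence multiplies the worst-case risk by $\Lambda$. With $k$
corrupted clients the same law holds up to constants, at a quorum of order $\Lambda+k$.
\end{enumerate}

After the related work, Section~\ref{sec:setup} sets out the problem, Section~\ref{sec:alg}
the algorithm and Section~\ref{sec:theory} the results. All proofs are in the appendix.

\section{Related work}
\label{sec:related}

\paragraph{Weights as an estimator of the truth.} The model, the benchmark and the question
come from \citet{kuruzov}. For arbitrary tilts with $\kappa<1$ they bound the squared error
of \CROWD{} by $\frac{1+\kappa}{1-\kappa}$ times that of the best weights, plus an
estimation term. Proposition~\ref{prop:floor} shows that this term cannot be dropped for
their estimator. Capping weights is a standard device in portfolio selection
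\citep{jagannathan}, and their appendix notes that their stability lemma permits a cap.

\paragraph{Iterative filtering and truth discovery.} Weighting each source by its inverse
squared distance to the consensus is the likelihood equation in the common-mean problem of
\citet{neyman}. It reappears as iterative filtering \citep{laureti}, and related iterations
are used in truth discovery \citep{li}. \citet{kerchove} point out that the reciprocal rule
can have several solutions and depends on its initialisation, and they obtain uniqueness by
using affine weights instead. Later guarantees concern the optimisation of a surrogate
objective \citep{ding} or a Gaussian mixture model \citep{xiao}. The iteration is therefore
old. What we add is an exact worst-case comparison with the oracle once the weights are
capped.

\paragraph{Heteroskedastic mean estimation.} For independent spherical Gaussians of unknown
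variances, rates close to the known-variance rate are attainable in high dimension
\citep{chierichetti}, and up to logarithms already in dimension two \citep{compton}.
\citet{entangled} treat general covariances, and \citet{han} give an empirical Bayes
analysis. These results rest on independent, centred errors. Our bounds hold for each fixed
list of errors. They therefore cover dependence of the kind reported in panels of
language-model judges \citep{kohli}.

\paragraph{Robust aggregation.} Robust mean estimation also works from deterministic
conditions on the data \citep{steinhardt}, as does Byzantine-robust learning
\citep{allouah}. There the error is measured by a common scale of the honest points, which
very poor honest clients inflate. We normalise each client by its own unknown energy. The
filter used for Theorem~\ref{thm:byz} is adapted from \citet{sift}. Passing from an
aggregation bound to a training bound through inexact gradients is standard; see
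\citet{gaucher}.

\section{Problem statement}
\label{sec:setup}

The reports $X_1,\dots,X_n$ and the truth $\theta$ are arbitrary points of $\R^d$, with
$\beta_i=X_i-\theta$ and $q_i=\norm{\beta_i}^2$. A \emph{rule} maps the reports to a point
$\hat\theta\in\R^d$. It may be randomised, and $\E$ refers only to that randomness.

\begin{assumption}[Coherence]
\label{as:coh}
For some $\Lambda\ge1$ and every unit vector $e$,
$\sum_{i:q_i>0}\inner{\beta_i}{e}^2/q_i\le\Lambda$. Equivalently,
\begin{equation}
\label{eq:coh}
\Big\|\sum_iz_i\beta_i\Big\|^2\le\Lambda\sum_iz_i^2q_i\qquad\text{for all }z\in\R^n .
\end{equation}
\end{assumption}

Both forms say that the Gram matrix $C$ of the normalised non-zero tilts has top eigenvalue
at most $\Lambda$. The incoherence of \citet{kuruzov} is $\kappa=\norm{C-I}_{\rm op}$, so
$\Lambda=1+\kappa$ is always admissible. Orthogonal tilts have coherence $1$, and mutually
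orthogonal groups of at most $j$ clients have coherence at most $j$. For independent uniform
directions in $\R^d$ the coherence divided by $n$ tends to $1/d$. Deleting clients cannot
increase it, so the assumption survives participation that depends on the tilts.

\subsection{The oracle target: inverse energies with a quorum}

For an integer $1\le N\le n$ and costs $p\in[0,\infty)^n$ put
\[
W_N:=\Big\{w:\ 0\le w_i\le\tfrac1N,\ \sum_iw_i=1\Big\},\qquad
\Psi_N(p):=\min_{w\in W_N}\sum_iw_i^2p_i .
\]
For $s>0$ we read $\min\{1,s^2/0\}$ as $1$.

\begin{lemma}[Capped weights]
\label{lem:oracle}
Suppose fewer than $N$ entries of $p$ vanish. Let the \emph{scale} $s$ be the least positive
solution of $\sum_i\min\{1,s^2/p_i\}=N$. Then the minimiser is unique and equals
\[
w^N_i(p)=\tfrac1N\min\{1,s^2/p_i\}.
\]
It is continuous at $p$, and $\Psi_N(p)\le s^2/N$. If $p'$ is another such vector, with
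scale $s'$, and $|\sqrt{p_i}-\sqrt{p_i'}|\le\Delta$ for all $i$, then $|s-s'|\le\Delta$.
\end{lemma}

If at least $N$ entries vanish, let $w^N(p)$ be uniform on them. The oracle's error is
$b^N:=b(w^N(q))$, and~\eqref{eq:coh} gives $\norm{b^N}^2\le\Lambda\Psi_N(q)$.

For positive energies, $\Psi_1(q)=(\sum_i1/q_i)^{-1}$ is the harmonic value. We call
$N_\star:=\min_iq_i/\Psi_1(q)$ the \emph{effective size} of the crowd. When $N\le N_\star$
the cap is inactive, and the benchmark is the usual oracle $w_i\propto1/q_i$.

\section{Algorithm design}
\label{sec:alg}

On noiseless reports \CROWD{} computes $\hat s_i=\norm{X_i-\bar X}^2$, where $\bar X$ is the
plain average. It then uses weights inversely proportional to
$\hat q_i=\frac n{n-2}\big(\hat s_i-\frac1{n(n-1)}\sum_j\hat s_j\big)$, floored at a small
positive number. In this inversion a slight correlation between two bad clients contaminates
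every estimate.

\begin{proposition}[Linear inversion has no finite ratio]
\label{prop:floor}
For every $n\ge4$ and $\kappa\in(0,1)$ there are crowds of incoherence $\kappa$ with
$\Psi_{n-2}(q)\le1/(n-2)$ on which the error of \CROWD{} is arbitrarily large.
\end{proposition}

\paragraph{The self-weighting map.} We ask instead what the oracle would return if a
candidate $y$ were the truth:
\[
M(y):=\sum_iw^N_i\big(p(y)\big)X_i,\qquad p_i(y):=\norm{X_i-y}^2 .
\]
In particular $M(\theta)=\theta+b^N$. Call $y$ \emph{self-consistent} if $M(y)=y$. Such a
point always exists. If $N$ reports coincide, their common value is one. Otherwise $M$ is a
continuous self-map of the convex hull of the reports, and Brouwer's theorem applies.
Without a cap, that is for $N=1$, every report is self-consistent, however bad it is.

\begin{algorithm}[h]
\caption{\QUORUM}
\label{alg:q}
\begin{algorithmic}[1]
\Require reports $X_1,\dots,X_n$; quorum $N$; damping $\eta$; start $y_0$ (by default $\bar X$)
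\For{$j=0,1,\dots,J-1$}
\State $w\gets w^N\big((\norm{X_i-y_j}^2)_{i\le n}\big)$ \Comment{one sort, by Lemma~\ref{lem:oracle}}
\State $y_{j+1}\gets(1-\eta)y_j+\eta\sum_iw_iX_i$
\EndFor
\State \Return $y_J$
\end{algorithmic}
\end{algorithm}

An iteration takes $O(nd+n\log n)$ operations on the server and no communication. From the
default start, the output is a convex combination of the reports whose coefficients depend
only on their differences.

\section{Main theoretical results}
\label{sec:theory}

Throughout, $\alpha:=1-2\Lambda/N$. Sections~\ref{sec:upper} and~\ref{sec:lower} establish
the exact factor. The remaining subsections draw its consequences.

\subsection{Matching the oracle from any starting point}
\label{sec:upper}

The constant can be read off locally. Suppose $b^N=0$ and all weights are below the cap. The
Jacobian of $M$ at $\theta$ is then $2\sum_iw_i\beta_i\beta_i^\top/q_i$, whose norm is at
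most $2\Lambda/N$. This argument does not extend to other points, because the crowd may look
much more coherent from $y$ than from $\theta$. The next lemma shows that the local constant
nevertheless controls the direction of the update everywhere.

\begin{lemma}[Global drift]
\label{lem:drift}
Let Assumption~\ref{as:coh} hold and $N>2\Lambda$. For every $y\in\R^d$, with
$\Delta=\norm{y-\theta}$:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item if $\alpha\Delta\ge\norm{b^N}$, then
$\inner{M(y)-y}{y-\theta}\le-\tfrac14\Delta\big(\alpha\Delta-\norm{b^N}\big)$;
\item $\norm{M(y)-y}\le\norm{b^N}+6\Delta$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Self-weighting matches the oracle]
\label{thm:upper}
Let Assumption~\ref{as:coh} hold and $2\Lambda<N\le n$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Every self-consistent point $y$ satisfies
$\norm{y-\theta}\le\frac{N}{N-2\Lambda}\norm{b^N}$.
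\item Let $0<\epsilon\le1$ and $0<\eta\le\alpha\epsilon/600$. From any $y_0$, the iterates
of Algorithm~\ref{alg:q} satisfy
\[
\norm{y_j-\theta}\le\max\Big\{(1+\epsilon)\frac{N}{N-2\Lambda}\norm{b^N},\ \
e^{-\eta\alpha\epsilon j/24}\norm{y_0-\theta}\Big\}.
\]
\end{enumerate}
\end{theorem}

The bound is purely multiplicative, so \QUORUM{} inherits any cancellation from which the
oracle benefits. If the oracle is exact, the truth is the only self-consistent point. There
is no restriction on the dimension or on the spread of the energies. Taking
$N=\lfloor N_\star\rfloor$, the uncapped oracle is matched within a factor $1+o(1)$ whenever
$1+\kappa=o(N_\star)$. Dependence thus has to be small relative to the effective size of the
crowd, and need not be small in absolute terms.

\subsection{A matching lower bound}
\label{sec:lower}

\begin{theorem}[The factor and the threshold are exact]
\label{thm:lower}
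Let $N\ge3$, $d\ge n\ge2N$ and $\Lambda>N/(N-1)$. Suppose a rule satisfies
$\E\norm{\hat\theta-\theta}^2\le A^2\norm{b^N}^2$, with $0\le A<\infty$, on every crowd with
positive energies, coherence at most $\Lambda$ and $N_\star\ge N$. Then
\[
N>2\Lambda\qquad\text{and}\qquad A\ge\frac N{N-2\Lambda}.
\]
\end{theorem}

The cap is inactive on the crowds used here. The factor is therefore also the exact price of
matching the uncapped oracle on crowds of effective size at least $N$. The proof perturbs
the truth slightly, but beyond the threshold the ambiguity can also be macroscopic.

\begin{remark}[Two truths with an exact oracle]
Let $\Lambda$ be an even integer, $z>1$, and $e_0,e_1,\dots$ orthonormal. Take the $2\Lambda$
reports $\pm\frac12(z+z^{-1})e_0\pm e_j$, $1\le j\le\Lambda/2$. Seen from
$\theta=\frac12(z-z^{-1})e_0$, half of the tilts have $e_0$-component $1/z$ and energy
$1+z^{-2}$. The other half have component $-z$ and energy $1+z^2$. Hence
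$\sum_i\beta_i/q_i=0$, the coherence is $\Lambda$, and $N_\star=\Lambda(1+z^{-2})$. The same
holds for $-\theta$. So at every effective size strictly between $\Lambda$ and $2\Lambda$,
the same reports admit two distinct truths, and the oracle recovers each one exactly.
\end{remark}

\subsection{End-to-end training with non-linear crowds}

At round $t$ the server sends $x^t$ and receives arbitrary vectors $X_i^t$. Define the tilts
as $X_i^t-\nabla f_0(x^t)$, so that they include sampling noise as well as distortion, and
let $b^N_t$ be the oracle's error in that round. The server takes a self-consistent point
$y^t$ and sets $x^{t+1}=x^t-y^t/L$.

\begin{theorem}[End-to-end risk]
\label{thm:train}
Let $f_0$ be $L$-smooth on $\R^d$ with finite infimum $f_0^\star$, and put
$G=f_0(x^0)-f_0^\star$. Suppose that in each round the tilts have coherence at most
$\Lambda<N/2$. Then
\[
\frac1T\sum_{t<T}\norm{\nabla f_0(x^t)}^2\le\frac{2LG}T+\frac1{\alpha^2T}\sum_{t<T}\norm{b_t^N}^2 .
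\]
If moreover $\norm{\nabla f_0}^2\ge2\mu(f_0-f_0^\star)$ with $0<\mu\le L$, then
\[
f_0(x^T)-f_0^\star\le\Big(1-\frac\mu L\Big)^TG+\frac1{2\mu\alpha^2}\max_{t<T}\norm{b_t^N}^2 .
\]
For the parameters of Theorem~\ref{thm:lower}, no algorithm has a limiting guarantee with a
constant smaller than $1/(2\mu\alpha^2)$, whatever its number of queries. This holds already
for a quadratic truth with linear tilts and exact gradients.
\end{theorem}

With finitely many inner iterations, the bound of Theorem~\ref{thm:upper}(ii) replaces
$\norm{b_t^N}/\alpha$. The non-linear bound of \citet{kuruzov} needs a strongly convex truth
and distortions of curvature below $\mu/2$. It also loses a factor of at least $2L/\mu$ and
pays for stale estimates. None of these costs arises here, since each round is weighted by
its own reports.

\subsection{What the condition $\kappa<1$ is needed for}

The best weights in hindsight can exploit correlations, which the energy oracle ignores.

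\begin{theorem}[Competing with the best weights]
\label{thm:best}
Let $0<\kappa<1$. If the energies are positive, the incoherence is at most $\kappa$ and
$4\le N\le N_\star$, then every self-consistent $y$ satisfies
\[
\norm{y-\theta}^2\le\Big(\frac N{N-2-2\kappa}\Big)^2\frac1{1-\kappa^2}\,
\min_{\one^\top w=1}\norm{b(w)}^2 .
\]
Conversely, fix $A<1/(1-\kappa^2)$. For all large even $n$ and all $d\ge n$, no rule has
$\E\norm{\hat\theta-\theta}^2\le A\min_{w\in W_1}\norm{b(w)}^2$ on every crowd with
incoherence at most $\kappa$ and $N_\star\ge n-4$.
\end{theorem}

The limiting ratio is smaller than $\frac{1+\kappa}{1-\kappa}$ by the factor $(1+\kappa)^2$,
and there is no additive term. It diverges as $\kappa\uparrow1$. There are thus two
thresholds: a large crowd loses the best weights at $\kappa=1$, and it loses the energy
oracle only at $\Lambda=N/2$.

\subsection{The harmonic law under dependence and corruption}

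\begin{theorem}[Worst-case risk]
\label{thm:risk}
Fix positive energies $q$, $d\ge n$ and $1\le\Lambda<N/2$, where $N=\lfloor N_\star\rfloor$.
Over the crowds with these energies and coherence at most $\Lambda$,
\[
\Big(1-\frac1{N_\star}\Big)\Lambda\Psi_1(q)\ \le\ \inf_{\hat\theta}\,\sup\,
\E\norm{\hat\theta-\theta}^2\ \le\ \Big(\frac N{N-2\Lambda}\Big)^2\Lambda\Psi_1(q).
\]
The lower bound holds for rules that are told $q$. Every self-consistent point satisfies the
upper bound, using only $N$.
\end{theorem}

Now let an adversary who knows everything replace at most $k$ of the reports. The coherence
becomes at most $\Lambda+k$, so Theorem~\ref{thm:upper} applies to the altered reports. One
further filtering step reduces the resulting factor $\Lambda+k$ to order $\Lambda$.

\begin{theorem}[Corrupted clients]
\label{thm:byz}
Let the coherence and the energies refer to the crowd before corruption.
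\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Let $n\ge24\lceil\Lambda+k\rceil$. There is a rule, given only $\Lambda$ and $k$, such
that under Assumption~\ref{as:coh}
\[
\norm{\hat\theta-\theta}^2\le600\,\Lambda\,\Psi_{24\lceil\Lambda+k\rceil}(q).
\]
It starts from a self-consistent point and uses at most $n$ spectral filtering steps and two
one-dimensional fits.
\item Let $\Lambda\ge2$, $\ell=\lfloor\Lambda\rfloor-1$ and $d>n\ge2k+2\ell$. For every
positive $q$ and every rule there is a corrupted crowd of coherence at most $\Lambda$, with
energies at most $q$ after relabelling, on which
$\E\norm{\hat\theta-\theta}^2\ge\frac\ell4\Psi_{2k+\ell}(q)$.
\end{enumerate}
\end{theorem}

For every energy profile the risk is therefore $\Lambda\Psi_{\Lambda+k}(q)$, up to absolute
constants in front and in the quorum.

\section{Discussion and limitations}

A crowd does not need independent or centred errors to weight itself. It needs a quorum of
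more than twice its coherence, and it then pays the factor $N/(N-2\Lambda)$ relative to the
oracle. In the worst case this settles which condition the estimation of weights requires.

\paragraph{Limitations.} Coherence is measured from the truth, so the reports cannot certify
a bound on it. A large shift shared by all clients makes it close to $n$, in agreement with
the non-identifiability result of \citet{kuruzov}. Our benchmark is the energy oracle, which
can itself lose to uniform weights on a correlated crowd. The lower bounds use dimension at
least $n$, and Theorem~\ref{thm:lower} excludes $\Lambda\le N/(N-1)$; on exactly orthogonal
tilts \CROWD{} recovers the oracle weights. The damping constant and the constants in
Theorem~\ref{thm:byz} are not optimised. Sampling noise is absorbed into the tilts, and we
make no claim of optimal sample complexity. We report no experiments.

\appendix

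\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:oracle}}

The function $s\mapsto\sum_i\min\{1,s^2/p_i\}$ is continuous and non-decreasing. It starts
below $N$ and reaches $n$, so the scale exists. Let $w^\circ$ be the displayed vector. For
$w\in W_N$,
\[
N\sum_iw_i^\circ p_i(w_i-w^\circ_i)=\sum_i\big(\min\{p_i,s^2\}-s^2\big)(w_i-w_i^\circ)\ge0,
\]
because $w_i^\circ=1/N\ge w_i$ whenever $p_i<s^2$. So $w^\circ$ is a minimiser. Strict
convexity determines the coordinates with $p_i>0$, and the remaining mass then forces all
other coordinates to equal $1/N$. Uniqueness and compactness of $W_N$ give continuity. The
bound on the value follows from $w_i^\circ p_i\le s^2/N$.

Finally, $\sqrt{p_i'}\le\sqrt{p_i}+\Delta$ implies
$\min\{1,(s+\Delta)^2/p_i'\}\ge\min\{1,s^2/p_i\}$. Summing gives $s'\le s+\Delta$, and the
other inequality is symmetric.\qed

\section{Proofs for Section~\ref{sec:alg}}

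\subsection{Proof of Proposition~\ref{prop:floor}}

Let $q_1=q_2=H$ and $\inner{\beta_1}{\beta_2}=\kappa H$. Let the other tilts be orthonormal
and orthogonal to these two. The incoherence is $\kappa$, and uniform weights on the last
$n-2$ clients give the bound on $\Psi_{n-2}$. We have
\[
\hat s_i=\Big(1-\frac2n\Big)q_i+\frac{\sum_jq_j+2\kappa H}{n^2}-\frac{2\kappa H}n\,\one\{i\le2\},
\]
and hence
\[
\hat q_1=\hat q_2=H\Big(1-\frac{2\kappa}{n-1}\Big),\qquad
\hat q_i=1+\frac{2\kappa H}{(n-1)(n-2)}\quad(i\ge3).
\]
As $H\to\infty$ every $\hat q_i/H$ has a positive limit. So does the weight $w_1=w_2$, and
the squared error is at least $2w_1^2H\to\infty$.\qed

\section{Proofs for Section~\ref{sec:theory}}

\subsection{A one-client inequality}

The drift bound is a sum of inequalities, one for each client. The multipliers in them must
be the same for all clients.

\begin{lemma}
\label{lem:scalar}
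For all $s,\Delta>0$ there exist $m\in[1,4]$, $\chi\in[0,1]$ and $c_0\in\R$ with the
following property. For any reals $c,q$ with $c^2\le q$, put
\[
p=q-2c\Delta+\Delta^2,\qquad u=\min\{1,1/q\},\qquad v=\min\{1,s^2/p\},\qquad\rho=v/u .
\]
Then
\begin{equation}
\label{eq:scalar}
2\Delta c^2+\chi c-\Delta+m(\Delta-c_0)\ \ge\ m\rho\,(c-c_0).
\end{equation}
\end{lemma}

Step~1 bounds $\rho$ in terms of $c$. Steps~2--4 choose the multipliers on three regions
that together cover all $(s,\Delta)$.

\begin{proof}
\emph{Step 1: the range of $\rho$.} Put $g=2c\Delta-\Delta^2=q-p$, $g_\pm=\max\{\pm g,0\}$
and $x=c-\Delta$. Note that $p\ge x^2$, $x^2+g=c^2$ and $\rho=v\max\{q,1\}$. We claim:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\rho$ lies in the convex hull of the numbers $1$, $s^2$ and $s^2+g$;
\item $\rho\ge\min\{1,s^2/(1+g_-)\}$;
\item if $s\ge1$, then $\rho\le s^2+g_+$, and also $\rho\le s^2c^2/x^2$ when $x>0$.
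\end{enumerate}
If $v=1$, then $q\le s^2+g$ and $\rho=\max\{q,1\}$, which gives (a) and (b). If $v<1$, then
$vq=s^2+vg$ lies between $s^2$ and $s^2+g$. Here $\rho=vq$ for $q\ge1$, and $vq\le\rho\le1$
for $q<1$, which gives (a). Also $p\le\max\{q,1\}(1+g_-)$, which gives (b).

The first bound in (c) follows from (a). The second is clear if $q<1$, since then
$\rho\le1$. If $q\ge1$, then $\rho\le s^2(1+g/p)\le s^2(1+g/x^2)=s^2c^2/x^2$, as $g>0$.

\medskip\emph{Step 2: $s^2\le1$ or $s^2\ge1+\frac43\Delta^2$.} Put $\sigma=s^2-1$. Take
$m=\chi=1$ and $c_0=(\sigma-\Delta^2)/(2\Delta)$. Then~\eqref{eq:scalar} reads
$2\Delta c^2\ge(\rho-1)(c-c_0)$. It is affine in $\rho$, so by (a) we need only check three
values. The value $\rho=1$ is trivial. For $\rho=s^2+g$ the right side is
$2\Delta(c^2-c_0^2)$. For $\rho=s^2$ the quadratic $2\Delta c^2-\sigma c+\sigma c_0$ has
discriminant $\sigma(4\Delta^2-3\sigma)\le0$.

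From now on $1<s^2<1+\frac43\Delta^2$, and $\bar s:=(8\Delta+2/\Delta)/9$.

\medskip\emph{Step 3: $\Delta\le1$ or $s\ge\bar s$.} Take $\chi=1$, $c_0=\Delta$ and
\[
m=\frac1{(s+\Delta)^2}+\frac{2\Delta}s .
\]
Since $\Delta/s\le9/8$, we have $m\le4$. Since
$(1-2\Delta/s)(s+\Delta)^2=s^2-3\Delta^2-2\Delta^3/s\le1$, we have $m\ge1$.
Inequality~\eqref{eq:scalar} reads $2\Delta c^2+x\ge m\rho x$, which is trivial at $x=0$.

If $x\ge s$, then $ms^2=\frac{s^2}{(s+\Delta)^2}+2\Delta s\le\frac{x^2}{c^2}+2\Delta x$, and
the second bound in (c) gives the claim.

If $0<x\le s$, then $\rho\le s^2+2\Delta x+\Delta^2$. The function
\[
x\longmapsto1+\frac{2\Delta(x+\Delta)^2}x-m(s^2+2\Delta x+\Delta^2)
\]
equals a constant plus $2\Delta^3/x-2\Delta(m-1)x$. It is thus decreasing, and it vanishes
at $x=s$. This gives the claim.

If $x<0$, we need $m\rho\ge E:=1-2\Delta c^2/(\Delta-c)$. As $E\le1\le m$, by (b) it
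suffices to show $ms^2\ge(1+g_-)E$. For $0\le c<\Delta$ the right side is at most
$1+\Delta^2$. For $c=-z<0$ it equals
\[
1+\Delta^2+\Delta^2\varphi,\qquad\varphi:=\frac{2z(1-z\Delta-2z^2)}{\Delta+z}.
\]
So it is enough to prove $ms^2\ge1+\Delta^2+\Delta^2\max\{\varphi,0\}$ for all $z>0$.

Suppose $\Delta\le1$. As $ms^2$ increases with $s$,
\[
ms^2\ge\frac1{(1+\Delta)^2}+2\Delta=1+\Delta^2+\Delta^2\,\frac{2-\Delta^2}{(1+\Delta)^2}.
\]
The last fraction is positive. It is also at least $\varphi$, because $\Delta^2\le\Delta$
and $(1+\Delta)^2\ge4\Delta$ give
\begin{align*}
&(2-\Delta^2)(\Delta+z)-2(1+\Delta)^2z(1-z\Delta-2z^2)\\
&\qquad=\Delta(2-\Delta^2)-\Delta(4+3\Delta)z+2\Delta(1+\Delta)^2z^2+4(1+\Delta)^2z^3\\
&\qquad\ge\Delta\big[2-\Delta-(4+3\Delta)z+8\Delta z^2+16z^3\big]\\
&\qquad=\Delta\big[(1-\Delta)(2-4z+16z^3)+\Delta(1+z)(1-4z)^2\big]\ \ge\ 0 .
\end{align*}
In the last line, $4z\le2$ for $z\le\frac12$ and $4z\le16z^3$ otherwise.

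Suppose $\Delta>1$ and $s\ge\bar s$. If $\varphi>0$, then
$\varphi\le2z(1-z-2z^2)/(1+z)=2z(1-2z)\le\frac14$. On the other hand,
\[
ms^2\ge\big(\tfrac8{17}\big)^2+\tfrac{16}9\Delta^2+\tfrac49\ \ge\ 1+\tfrac54\Delta^2 .
\]

\medskip\emph{Step 4: $\Delta>1$ and $s<\bar s$.} Take $m=\frac98$, $\chi=\frac35$ and
$c_0=\Delta/9$. Then~\eqref{eq:scalar} reads
\[
P(c):=2\Delta c^2+\tfrac35c\ \ge\ \rho\,(9c-\Delta)/8 .
\]
We use $\frac98\bar s=\Delta+\frac1{4\Delta}$ and
$\frac89\Delta\le\bar s\le\frac{10}9\Delta$, and we apply (c) with $s$ increased to $\bar s$.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item Let $c\le\Delta/9$. The right side is non-positive, and $P(c)\ge0$ unless
$-\frac3{10\Delta}<c<0$. In that interval $P(c)\ge-\frac9{200\Delta}$ and
$1+g_-\le\frac{13}5\Delta^2$. By (b) the right side is then at most
$-\frac5{104\Delta}<-\frac9{200\Delta}$.
\item Let $\Delta/9\le c\le\Delta/2$. Here $\rho\le\bar s^2$. The quadratic
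$P(c)-\bar s^2(9c-\Delta)/8$ has discriminant $(\frac98\bar s^2-\frac35)^2-\Delta^2\bar s^2$.
This is non-positive, since
$0\le\frac98\bar s^2-\frac35=\Delta\bar s+\frac{\bar s}{4\Delta}-\frac35\le\Delta\bar s$.
\item Let $x\ge\bar s$. Here $\rho\le\bar s^2c^2/x^2$, and
$\bar sc/x\le\bar s+\Delta\le\frac{19}9\Delta$. Therefore
\[
\frac{\bar s^2c^2}{x^2}\Big(\frac98x+\Delta\Big)\le
c^2\,\frac{\bar s}x\Big(2\Delta+\frac1{4\Delta}\Big)\le2\Delta c^2+\frac{19}{36}c\le P(c).
\]
\item Let $\Delta/2\le c\le\Delta+\bar s$. Here $\rho\le\bar s^2+g$, and
$P(c)-(\bar s^2+g)(9c-\Delta)/8$ is concave in $c$. At the two endpoints $\bar s^2+g$ equals
the bound used in the second and the third item respectively. The function is thus
non-negative at both endpoints, and hence between them.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

Both claims are trivial for $y=\theta$, so let $\Delta>0$. Fewer than $N$ reports equal $y$,
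since otherwise the coherence would be at least $N$. In Steps~1 and~2 we assume that fewer
than $N$ tilts vanish, and Step~3 removes this assumption.

\emph{Step 1: direction.} Rescale so that the scale of $q$ is $1$, and let $s$ be the scale
of $p=p(y)$. Put $e=(y-\theta)/\Delta$, $c_i=\inner{\beta_i}e$, $u_i=Nw_i^N(q)$ and
$v_i=Nw_i^N(p)$. These are the quantities of Lemma~\ref{lem:scalar}, and
\[
\sum_iu_i=\sum_iv_i=N,\qquad\sum_iu_ic_i^2\le\sum_{i:q_i>0}c_i^2/q_i\le\Lambda .
\]
Multiply~\eqref{eq:scalar} for client $i$ by $u_i/N$ and sum over $i$:
\[
\frac{2\Lambda}N\Delta+\chi\inner{b^N}e-\Delta+m(\Delta-c_0)\ \ge\
m\big(\inner{M(y)-\theta}e-c_0\big).
\]
The terms in $c_0$ cancel, so $m\inner{M(y)-y}e\le\norm{b^N}-\alpha\Delta$. Since
$1\le m\le4$, this proves (i).

\emph{Step 2: length.} By Lemma~\ref{lem:oracle}, $|s-1|\le\Delta$. Hence
$v_iq_i\le v_i(\sqrt{p_i}+\Delta)^2\le(s+\Delta)^2\le(1+2\Delta)^2$. If $\Delta\ge\frac12$,
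then~\eqref{eq:coh} gives
$\norm{M(y)-\theta}^2\le\frac\Lambda N(1+2\Delta)^2\le8\Delta^2$, and (ii) follows.

If $\Delta<\frac12$, then $v_i/u_i=\max\{v_iq_i,v_i\}\le1+6\Delta$. Also
\[
\sqrt{v_i}=\frac s{\max\{\sqrt{p_i},s\}}\ge\frac{1-\Delta}{\max\{\sqrt{q_i},1\}+\Delta}
\ge\frac{1-\Delta}{1+\Delta}\sqrt{u_i},
\]
so $v_i/u_i\ge1-4\Delta$. By~\eqref{eq:coh} and $u_iq_i\le1$,
\[
\norm{M(y)-M(\theta)}^2\le\frac\Lambda{N^2}\sum_i(v_i-u_i)^2q_i\le
\frac{36\Lambda}N\Delta^2\le18\Delta^2 .
\]
The triangle inequality gives (ii).

\emph{Step 3: at least $N$ vanishing tilts.} Here $b^N=0$. Replace $X_i$ by
$(X_i,\varepsilon e_i)\in\R^{d+n}$, and $\theta,y$ by $(\theta,0),(y,0)$. All $q_i$ and
$p_i$ increase by $\varepsilon^2$, and~\eqref{eq:coh} persists because $\Lambda\ge1$.
Steps~1 and~2 apply to the new crowd. Its oracle has squared error at most
$\Lambda\varepsilon^2/N$, and its weights at $y$ converge to $w^N(p)$ by
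Lemma~\ref{lem:oracle}. Let $\varepsilon\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $R=\norm{b^N}/\alpha$. If $\norm{y-\theta}>R$, Lemma~\ref{lem:drift}(i) shows that
$M(y)\ne y$. This proves (i).

For (ii) write $\Delta_j=\norm{y_j-\theta}$. If $\Delta_j\ge(1+\epsilon/2)R$, then
$\Delta_j-R\ge\epsilon\Delta_j/3$ and $\norm{M(y_j)-y_j}\le7\Delta_j$. Lemma~\ref{lem:drift}
gives
\[
\Delta_{j+1}^2\le\Big(1-\frac{\eta\alpha\epsilon}6+49\eta^2\Big)\Delta_j^2
\le\Big(1-\frac{\eta\alpha\epsilon}{12}\Big)\Delta_j^2 .
\]
Otherwise $\norm{M(y_j)-y_j}\le10R$, so
$\Delta_{j+1}\le(1+\epsilon/2+10\eta)R\le(1+\epsilon)R$. Induction on $j$ completes the
proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build reports on which the rule's answer is forced, and then move the truth.

\emph{Step 1: the reports.} Fix $\lambda\in[\frac N{N-1},\frac N2]$ with $\lambda<\Lambda$.
For $\tau\in[0,1]$ the $N\times N$ matrix
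\[
(1-\tau)\tfrac N{N-1}\big(I-\tfrac1N\one\one^\top\big)+\tau\big(\cos\tfrac{2\pi(i-j)}N\big)_{ij}
\]
is positive semidefinite, has unit diagonal and annihilates $\one$. Its top eigenvalue is
$(1-\tau)\frac N{N-1}+\tau\frac N2$; choose $\tau$ so that this equals $\lambda$. Let
$X_1,\dots,X_N$ have this Gram matrix. They are unit vectors with sum zero, and their span
contains a unit vector $e$ with $\sum_{i\le N}\inner{X_i}eX_i=\lambda e$.

Place the other $n-N\ge N$ reports at the vertices of a centred regular simplex of radius
$r\ge1$ in an orthogonal subspace. Their coherence is $\frac{n-N}{n-N-1}\le\lambda$.

\emph{Step 2: the forced answer.} For $\theta=0$ the coherence is $\lambda$, the effective
size is $S:=N+(n-N)/r^2>N$, and $b^N=0$. So the rule returns $0$ almost surely on these
reports.

\emph{Step 3: a nearby truth.} Keep the reports and let $\theta=he$. For small $h>0$,
continuity keeps the coherence below $\Lambda$ and the effective size above $N$. Then
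$b^N=F(\theta)/\sum_i\norm{X_i-\theta}^{-2}$, where
$F(\theta)=\sum_i(X_i-\theta)/\norm{X_i-\theta}^2$. We have $F(0)=0$ and
\[
DF(0)e=-Se+2\sum_i\frac{\inner{X_i}e}{\norm{X_i}^4}X_i=-(S-2\lambda)e .
\]
Thus $\norm{b^N}=(1-2\lambda/S)h+O(h^2)$, while the rule errs by $h$. Hence
$A(1-2\lambda/S)\ge1$. Let $r\to\infty$ and $\lambda\to\min\{\Lambda,N/2\}$. We obtain
$A(1-2\min\{\Lambda,N/2\}/N)\ge1$, which gives both conclusions.\qed

\subsection{Proof of Theorem~\ref{thm:train}}

Smoothness and Theorem~\ref{thm:upper}(i) give
\[
f_0(x^{t+1})-f_0(x^t)\le\frac{\norm{y^t-\nabla f_0(x^t)}^2-\norm{\nabla f_0(x^t)}^2}{2L}
\le\frac{\alpha^{-2}\norm{b_t^N}^2-\norm{\nabla f_0(x^t)}^2}{2L}.
\]
Summing over $t$ proves the first bound. Under the additional condition the gaps
$G_t=f_0(x^t)-f_0^\star$ obey $G_{t+1}\le(1-\mu/L)G_t+\norm{b_t^N}^2/(2L\alpha^2)$, which
proves the second.

For optimality take $f_0(x)=\frac\mu2\norm x^2+\inner\theta x$ and client objectives
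$f_i(x)=\frac\mu2\norm x^2+\inner{X_i}x$. The tilts equal $X_i-\theta$ at every point. The
output $\hat x$ of any algorithm depends on the instance only through the $X_i$, and
$f_0(\hat x)-f_0^\star=\norm{-\mu\hat x-\theta}^2/(2\mu)$. Apply Theorem~\ref{thm:lower} to
the rule $\hat\theta=-\mu\hat x$. If the guarantee holds only in the limit of many queries,
Step~2 of that proof gives $\hat\theta\to0$ in $L^2$, and Step~3 is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:best}}

\emph{Upper bound.} Let $\nu_i=\sqrt{\Psi_1(q)/q_i}$, so that $\nu$ is a unit vector. Since
the cap is inactive,
\[
\norm{b^N}^2=\Psi_1(q)\,\nu^\top C\nu,\qquad
\min_{\one^\top w=1}\norm{b(w)}^2=\frac{\Psi_1(q)}{\nu^\top C^{-1}\nu}.
\]
Kantorovich's inequality \citep{horn} states that
$(\nu^\top C\nu)(\nu^\top C^{-1}\nu)\le(a+a')^2/(4aa')$ for a unit vector $\nu$ and a
symmetric $C$ with spectrum in $[a,a']\subset(0,\infty)$. For the interval
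$[1-\kappa,1+\kappa]$ the bound is $1/(1-\kappa^2)$. Apply Theorem~\ref{thm:upper} with
$\Lambda=1+\kappa$.

\emph{Lower bound.} Choose $\kappa'\in(0,\kappa)$ with $A<1/(1-\kappa'^2)$. Let the reports
be the standard basis of $\R^n$, and let $z\in\{\pm1\}^n$ have sum zero. Consider the four
truths
\[
\theta=\tfrac1n\Big[\big(1\pm\sqrt{1-\kappa'^2}\big)\one+\sigma\kappa'z\Big],\qquad\sigma=\pm1 .
\]
The Gram matrix of the tilts is $I-\frac{\sigma\kappa'}n(z\one^\top+\one z^\top)$. Its
eigenvalues are $1$ and $1\pm\kappa'$, and its diagonal entries are $1\pm2\kappa'/n$. So
$N_\star\ge n\frac{n-2}{n+2}\ge n-4$, and the incoherence is below $\kappa$ for large $n$.

The weights $(\one+\sigma\kappa'z)/n\in W_1$ have squared error $(1-\kappa'^2)/n$. Each of
the four truths is at squared distance $1/n$ from their average. Hence any rule has
$\E\norm{\hat\theta-\theta}^2\ge1/n$ for at least one of them.\qed

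\subsection{Proof of Theorem~\ref{thm:risk}}

The upper bound follows from Theorem~\ref{thm:upper} and $\norm{b^N}^2\le\Lambda\Psi_1(q)$.

For the lower bound write $\Psi=\Psi_1(q)$ and $r=(\Lambda-1)\Psi<\min_iq_i$. Take tilts
with Gram matrix $Q=\diag(q_i-r)+r\one\one^\top$. Their energies are $q$. By Cauchy--Schwarz,
$\one\one^\top\preceq\diag(q)/\Psi$, so their coherence is at most $\Lambda$. The squared
distance from $\theta$ to the affine hull of the reports is
\[
h^2=\min_{\one^\top w=1}w^\top Qw\ge r+\Big(1-\frac r{\min_iq_i}\Big)\Psi
\ge\Big(1-\frac1{N_\star}\Big)\Lambda\Psi .
\]
The reflection of $\theta$ in that hull gives the same Gram matrix and lies at distance $2h$
from $\theta$. Any rule has mean squared error at least $h^2$ for one of these two
truths.\qed

\subsection{Proof of Theorem~\ref{thm:byz}(i)}

\emph{Step 1: bounds on the energies.} Put $N=8\lceil\Lambda+k\rceil$, and let $y$ be a
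self-consistent point of the received reports $X_i$. Their coherence is at most
$\Lambda+k\le N/8$. If $N$ reports equal $y$, then $y=\theta$ and we return it.

Otherwise fewer than $N$ received tilts vanish, since Theorem~\ref{thm:upper} would else
force $y=\theta$. Let $a$ be the scale of the received energies, and $s$ that of $p=p(y)$.
Theorem~\ref{thm:upper} and Lemma~\ref{lem:oracle} give
\[
\Delta:=\norm{y-\theta}\le\tfrac43\,a/\sqrt8<a/2,\qquad\Delta\le s\le\tfrac32a .
\]
Only these bounds are used below, so a sufficiently late iterate of Algorithm~\ref{alg:q}
with $\epsilon=1/20$ serves equally well.

Let $\mathcal H$ be a set of $n-k$ unaltered clients, and put $P_i=\max\{p_i,s^2\}$. For
$i\in\mathcal H$ we have $q_i\le(\sqrt{p_i}+\Delta)^2\le4P_i$. Thus
\begin{equation}
\label{eq:honest}
\sum_{i\in\mathcal H}\beta_i\beta_i^\top/P_i\preceq KI,\qquad K:=4\Lambda .
\end{equation}
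Moreover $\sum_i1/P_i=N/s^2$ and $1/P_i\le1/s^2$. So for every $\omega\in[0,1]^n$ with
$\sum_i(1-\omega_i)\le2k$,
\begin{equation}
\label{eq:mass}
\sum_i\omega_i/P_i\ge\frac{N-2k}{s^2}\ge Z:=\frac{3N}{4s^2}.
\end{equation}

\emph{Step 2: filtering.} We use the whitened scores of \citet{sift}. Pad with zero
coordinates so that $d\ge3$. Put $\xi_i=(X_i-y)/\sqrt{P_i}$ and start from $\omega=\one$. Let
$(\lambda_j,e_j)_{j\le3}$ be the three leading eigenpairs of
$\sum_i\omega_i\xi_i\xi_i^\top$. While $\lambda_3\ge4K$, set
\[
\tau_i=\sum_{j\le3}\frac{\inner{\xi_i}{e_j}^2}{\lambda_j},\qquad
\omega_i\gets\omega_i\Big(1-\frac{\tau_i}{\max_{l:\omega_l>0}\tau_l}\Big),
\]
and recompute the eigenpairs. Each step sets a positive weight to zero, so there are at most
$n$ steps.

Before an update, $\sum_i\omega_i\tau_i=3$. Let $V$ have columns $e_j/\sqrt{\lambda_j}$. The
part of this sum over $\mathcal H$ is the trace of
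$B=V^\top(\sum_{i\in\mathcal H}\omega_i\xi_i\xi_i^\top)V\preceq I_3$. The subspace
$\{x:Vx\perp y-\theta\}$ has dimension at least two, and on it~\eqref{eq:honest} gives
$x^\top Bx\le K\norm{Vx}^2\le\norm x^2/4$. So the trace is at most $3/2$. Each update
therefore removes no more weight from $\mathcal H$ than from its complement, and
$\sum_{i\in\mathcal H}(1-\omega_i)\le k$ at termination.

\emph{Step 3: the output.} Take the final eigenvectors, and a unit vector $e\perp e_1,e_2$.
Write $y-\theta=\beta_i-(X_i-y)$ and apply Minkowski's inequality with the weights
$\omega_i/P_i$ on $\mathcal H$. By~\eqref{eq:honest}, \eqref{eq:mass} and $\lambda_3<4K$,
\[
\sqrt Z\,|\inner{y-\theta}e|\le\sqrt K+2\sqrt K .
\]
For $j=1,2$ find $z_j\in\R$ such that the $n-k$ smallest of the numbers
$(\inner{X_i}{e_j}-z_j)^2/P_i$ sum to at most $K$. The value $\inner\theta{e_j}$ qualifies.
The order of these numbers changes at only $O(n^2)$ values of $z_j$, so a solution is found
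by minimising $O(n^2)$ quadratics. Minkowski's inequality on the selected indices that lie
in $\mathcal H$ gives $\sqrt Z\,|z_j-\inner\theta{e_j}|\le2\sqrt K$.

Return $\hat\theta=y+\sum_{j\le2}(z_j-\inner y{e_j})e_j$. Then
\[
\norm{\hat\theta-\theta}^2\le(9+4+4)K/Z\le204\,\Lambda a^2/N .
\]

\emph{Step 4: comparison with $\Psi_{3N}$.} The original and the received energies differ in
at most $k$ entries, so $\sum_i\min\{1,a^2/q_i\}\le N+k\le\frac98N$. Any $w\in W_{3N}$ thus
puts mass at most $\frac38$ on $\{i:q_i<a^2\}$. Cauchy--Schwarz on the other indices gives
\[
\Big(\frac58\Big)^2\le\Big(\sum_iw_i^2q_i\Big)\frac{9N}{8a^2}.
\]
Hence $a^2/N\le\frac{72}{25}\Psi_{3N}(q)$, and $204\cdot\frac{72}{25}<600$.\qed

\subsection{Proof of Theorem~\ref{thm:byz}(ii)}

Sort $q$ increasingly, and choose $r>0$ with $\sum_{i>2k}\min\{1,r/q_i\}=\ell$. Let
$j\le\ell$ be the number of indices $i>2k$ with $q_i<r$. For orthonormal $e_0,\dots,e_n$ put
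$\theta_\pm=\pm\frac12\sqrt r\,e_0$. Place $k+j$ reports at each of $\theta_+$ and
$\theta_-$, and let $X_i=\sqrt{q_i-r/4}\;e_i$ for $i>2k+2j$.

Under the truth $\theta_+$, regard $k$ of the reports at $\theta_-$ as corruptions of
reports at $\theta_+$. The original crowd then has $2k+j$ zero tilts, $j$ tilts of energy
$r$, and energies $q_i$ for $i>2k+2j$. After relabelling these are at most $q$. The
normalised Gram matrix of the non-zero tilts is a diagonal matrix with entries in $[0,1]$
plus a rank-one matrix of norm
\[
j+\sum_{i>2k+2j}\frac r{4q_i}\le\ell .
\]
So the coherence is at most $\ell+1\le\Lambda$. The same holds for $\theta_-$, and any rule
has mean squared error at least $r/4$ for one of the two.

It remains to show that $\Psi_{2k+\ell}(q)\le r/\ell$. Put $r'=\max\{r,q_{2k}\}$, with
$r'=r$ if $k=0$, and $u_i=\min\{1,r'/q_i\}$. Whether $r'=r$ or $r'>r$, we have
$U:=\sum_iu_i=2k+\ell r'/r$. Therefore $u/U\in W_{2k+\ell}$, and
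$\sum_i(u_i/U)^2q_i\le r'/U\le r/\ell$.\qed

\end{document}
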